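\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\eqq}{\coloneqq}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\NoReg}{\textnormal{\textsc{NoRegret}}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Stat}{Stat}
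\DeclareMathOperator{\inp}{in}
\DeclareMathOperator{\src}{src}
\DeclareMathOperator{\pr}{pr}

\title{A Sharp Threshold for Regret Minimization \\ in Discounted General-sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the players of a discounted general-sum Markov game efficiently learn stationary policies that have low regret against every stationary policy?
We show that with $m$ players the answer changes exactly at discount factor $\gamma=1/m$.
For $\gamma\le 1/m$, we give a deterministic decentralized algorithm that reaches any fixed average regret in polynomial time, with no assumption on the losses or the transitions.
For every $\gamma>1/m$, reaching a small constant average regret is $\PPAD$-hard, even for a central planner who knows the game. This conclusion uses the recently announced PCP theorem for $\PPAD$.
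Both results come from one quantity: by a typical step of the game, a player has seen $(m-1)\gamma/(1-\gamma)$ moves of its opponents on average.
When this number is below one, stationary policies can imitate history-dependent learners through a contraction in relative entropy.
When it is above one, a branching process amplifies rare observations until they encode an arbitrary circuit.
\end{abstract}

\section{Introduction}

The discounted Markov games of \citet{shapley} are a basic model of multiagent reinforcement learning. Their natural strategies are \emph{stationary} policies, which choose an action from the current state alone. Stationary Nash equilibria always exist, but in general-sum games they are hard to find. Unlike in normal form games, correlation does not help: computing a single stationary policy that is an approximate coarse correlated equilibrium (CCE) is also $\PPAD$-hard \citep{dgz,jms}.

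Regret minimization asks for less. The players may change their policies between episodes, and each needs only to do as well, in total, as its best fixed policy. \citet{erez} proposed studying this objective in \emph{self-play}, where all agents run the same algorithm, and considered layered finite-horizon games. For discounted games the problem is posed as open by \citet{fkpp}. The known lower bounds do not apply to it, because they need an adversarial opponent, a history-dependent benchmark, or a single output policy. This leaves the following question.

\begin{center}
\bfseries\itshape
When can the agents in a discounted general-sum Markov game efficiently learn \\
stationary policies that have no regret against stationary benchmarks?
\end{center}

In this work we give an exact answer, at constant accuracy, in terms of the discount factor $\gamma$ and the number of players $m$. The problem is tractable when $\gamma\le 1/m$ and $\PPAD$-hard when $\gamma>1/m$.

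The location of the threshold has a simple meaning. A discounted value is the expected loss at a geometrically distributed time. The expected number of moves that a player's opponents have made before that time is
\[
R_0\eqq\frac{(m-1)\gamma}{1-\gamma}.
\]
Each such move is a sample from an opponent's policy. If the players' behavior responds to these samples, then information passes from one policy to the others, with $R_0$ as its reproduction number. We have $R_0\le1$ exactly when $\gamma\le 1/m$.

Below the threshold, we let each agent privately learn a history-dependent policy, and play the stationary policy that has the same occupancy measure. That stationary policy depends on the other agents' policies, so the agents must reach a joint fixed point. Our main observation is that simple iteration contracts the relative entropy from the fixed point by the factor $R_0$.

Above the threshold, we first construct games in which bounded-memory deviations are profitable unless the policy being played solves a $\PPAD$-hard circuit problem. A deviator only rarely sees enough samples to evaluate a gate. The condition $R_0>1$ lets the players relay this rare outcome to each other until it is visible at a constant rate. We then turn bounded-memory deviations into stationary ones by storing the memory in the state, encrypted by a Label Cover instance. A stationary policy that can use the memory exists, but producing one certifies the satisfiability of a formula of our choice.

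\subsection{Summary of contributions}

\begin{itemize}
\item For $\gamma\le1/m$, a deterministic decentralized algorithm (\cref{alg}) gives every agent average regret $\eps$ in time $\mathrm{poly}(m)\,(SA)^{O(\log(2/\eps))}$, for games with $S$ states and $A$ actions per player (\cref{thm:upper}). Each agent observes only its own induced MDP. The guarantee also holds against benchmarks that depend on past states and on the agent's past actions.
\item For every $m\ge2$ and every $\gamma>1/m$, reaching some constant average regret is $\PPAD$-hard under Turing reductions (\cref{thm:lower}). This holds with a constant number of actions and against deterministic stationary benchmarks.
\item At $m=2$ and $\gamma=1/2$, our algorithm computes an $\eps$-CCE that is a mixture of stationary product policies. These are the parameters at which \citet{dgz} prove that a single stationary $\eps$-CCE is hard to find.
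\end{itemize}

Our reduction is unconditional. The $\PPAD$-hardness of its source problem is the PCP theorem for $\PPAD$, whose status is described in \cref{sec:tools}. The running time of our algorithm is polynomial for each fixed $\eps$ and quasi-polynomial in general. We leave open whether it can be made polynomial in $1/\eps$ as well.

\subsection{Related work}

\paragraph{Learning in Markov games.}
V-learning \citep{vlearning} and the algorithm of \citet{dgz} learn non-stationary equilibria, without bounding the regret of independently played policies. \citet{erez} reduce self-play regret to per-state regret with unknown, changing weights. In the corrected version of their paper, the general bound contains a term that depends on the execution. \citet{yab} control these weights with layer-dependent step sizes and obtain quasi-polynomial guarantees in discounted games, using policies that depend on the time step. For stationary policies, \citet{fkpp} note that regret minimization is easy when one player controls all transitions.

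\paragraph{Hardness results for Markov games.}
Regret minimization against adversarial transitions or opponents is intractable \citep{abbasi,bjy}. In self-play, \citet{fgk} prove $\PPAD$-hardness for history-dependent benchmarks, which can infer the opponents' policy from their moves. Under the exponential time hypothesis for $\PPAD$, \citet{yab} extend this to every fixed discount factor at inverse-polynomial accuracy. We borrow the idea of a deviator who learns within an episode, and our audits are related to the kibitzer of \citet{borgs}. Our benchmarks, however, are stationary, and near the threshold they usually see at most a few moves.

\paragraph{No-regret learning in games.}
Normal form games admit polylogarithmic and even constant regret in self-play \citep{dfg,lfo}. Solving a fixed-point problem over several rounds of play follows \citet{pss}. Their contraction comes from a small step size, whereas ours comes from discounting. Our internal learner is counterfactual regret minimization \citep{cfr}. The competition between information loss and branching is familiar from noisy circuits \citep{es}, and the shape of our result resembles the computational threshold of the hard-core model \citep{weitz,sly}.

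\section{Preliminaries}

\subsection{Problem setup}

\paragraph{Markov games.}
An $m$-player discounted Markov game is a tuple $(\cS,\{\A_i\},P,\{\ell^i\},\gamma,\rho)$. It has $S$ states, joint action space $\A=\prod_i\A_i$, transition kernel $P(\cdot\mid s,\ba)$, losses $\ell^i\colon\cS\times\A\to[0,1]$, discount factor $\gamma\in(0,1)$, and initial distribution $\rho$. We write $A=\max_i|\A_i|\ge2$.

A \emph{stationary policy} of player $i$ is a map $\pi^i\colon\cS\to\Delta_{\A_i}$. A \emph{plan} $\xi^i$ maps each history $\tau=(s_0,a^i_0,\dots,s_h)$ to a distribution on $\A_i$; we call $|\tau|=h$ the length of $\tau$. The profile in which $i$ uses $\xi^i$ and the others follow $\bpi$ is denoted $\xi^i\odot\bpi^{-i}$.

Throughout, $N$ is a random time, independent of the play, with $\Pr[N=h]=(1-\gamma)\gamma^h$ for $h\ge0$. The value of a profile for player $i$ is
\[
V^{i,\bpi}\eqq(1-\gamma)\E\sum_{h\ge0}\gamma^h\ell^i(s_h,\ba_h)=\E\,\ell^i(s_N,\ba_N).
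\]
The \emph{occupancy measure} $q^{\bpi}$ is the law of $(s_N,\ba_N)$, and $q^{\bpi}(s)$ is its state marginal.

\paragraph{Interaction protocol.}
In episode $t\in[T]$, each agent $i$ chooses a stationary policy $\pi^i_t$ and incurs the loss $V^{i,\bpi_t}$. It then observes its \emph{induced MDP} $(P^i_t,\ell^i_t)$, obtained by averaging $P$ and $\ell^i$ over $\ba^{-i}\sim\bpi^{-i}_t(\cdot\mid s)$. This is more feedback than the $Q$-functions of \citet{erez}. The agents know $m,S,A,\gamma,\rho$. They do not communicate or share randomness.

\paragraph{Learning objective.}
The regret of player $i$ is
\[
\Reg^i_T\eqq\max_{\pi_\star\colon\cS\to\Delta_{\A_i}}\sum_{t=1}^T\Big(V^{i,\bpi_t}-V^{i,\pi_\star\odot\bpi_t^{-i}}\Big).
\]
The search problem $\NoReg(m,\gamma,\eps)$ takes the tables of an $m$-player game with discount factor $\gamma$. It asks for a list of stationary profiles $\bpi_1,\dots,\bpi_T$, of any length $T\ge 1$, with $\Reg^i_T\le\eps T$ for all $i$. Equivalently, the uniform distribution on the list should be an $\eps$-CCE of the normal form game whose strategies are the stationary policies.

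\paragraph{Additional notation.}
We write $\mu[f]$ for the mean of $f$ under a distribution $\mu$, and $x_+=\max\{x,0\}$. Two laws are \emph{within $\eta$} if their total variation distance is at most $\eta$. A \emph{stationary correlated policy} $\pi$ assigns a distribution $\pi_s\in\Delta_\A$ to each state, and $\pi^{-i}_s$ is its marginal on the players other than $i$.

\subsection{Pure-Circuit and Label Cover}\label{sec:tools}

A Pure-Circuit instance \citep{purecircuit} has nodes, to be assigned values in $\{0,1,\bot\}$, and gates of three types.
\begin{itemize}
\item NOT has one input and one output. If the input is $b\in\{0,1\}$, the output must be $1-b$.
\item OR has two inputs and one output. The output must be $0$ if both inputs are $0$, and $1$ if some input is $1$.
\item PURIFY has one input and two outputs. Some output must lie in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs must equal it.
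\end{itemize}
Each node is an output of at most one gate and an input of exactly one gate. An assignment satisfying all gates always exists. The problem \emph{$\delta$-Pure-Circuit} asks for an assignment that satisfies at least a $1-\delta$ fraction of the gates.

The \emph{PCP theorem for $\PPAD$} states that $\delta$-Pure-Circuit is $\PPAD$-hard for some constant $\delta>0$. It was conjectured for generalized circuits by \citet{bpr}, and \citet{dfhm26} proved the Pure-Circuit version equivalent. We use the formulation in \citet[Conjecture~1]{fkpp}. A proof is given in the recent preprint of \citet{openai}, which we use as a black box. A reader who prefers may treat the statement as a hypothesis.

A \emph{Label Cover} instance is a bipartite multigraph on $\mathcal U\cup\mathcal V$ without isolated vertices, with a map $\pr_e\colon\Sigma\to\F_2^l$ on each edge. Labelings $\mathsf L\colon\mathcal U\to\Sigma$ and $\mathsf R\colon\mathcal V\to\F_2^l$ satisfy the edge $e=(u,v)$ if $\pr_e(\mathsf L(u))=\mathsf R(v)$. We use the following theorem \citep{almss,raz}. For every $\varsigma>0$ there are constants $|\Sigma|,l$ and a polynomial-time map from 3CNF formulas $\varphi$ to Label Cover instances with two properties. If $\varphi$ is satisfiable, some labelings satisfy every edge. If it is not, no labelings satisfy more than a $\varsigma$ fraction of the edges.

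\section{Algorithm and main results}

Our algorithm is built on a classical way of making a policy stationary. For a plan $\xi^i$ and stationary opponents $\bpi^{-i}$, define
\[
\Stat(\xi^i,\bpi^{-i})(a\mid s)\eqq\Pr\nolimits_{\xi^i\odot\bpi^{-i}}\big[a^i_N=a\mid s_N=s\big].
\]
At states that are never reached we take the uniform distribution. This policy depends on $\bpi^{-i}$ only through the induced MDP.

The algorithm runs in $K$ epochs of $B$ episodes. Within an epoch, each agent keeps its plan fixed and repeatedly applies $\Stat$. Between epochs, it updates the plan by exponential weights at each short history. For $\tau=(s_0,a_0,\dots,s_h)$, let
\[
w^i_t(\tau)\eqq\rho(s_0)\prod_{n<h}P^i_t(s_{n+1}\mid s_n,a_n).
\]
Let $Q^i_t(\tau,a)\in[0,1]$ be the normalized discounted loss from time $h$ onward, in the induced MDP of episode $t$, of playing $a$ after $\tau$ and then following the current plan.

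\begin{algorithm}[ht]
\caption{Stationary Imitation of Learned Plans (agent $i$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} accuracy $\eps$, depth $L$, epoch length $B$, number of epochs $K$.
\STATE Set $\eta=\sqrt{8\log A/K}$. Compute $\Stat$ and $Q^i_t$ below with discount factor $\gamma'=(1-\eps/8)\gamma$.
\FOR{$k=1$ to $K$}
\STATE Set $\xi^i_k(a\mid\tau)\propto\exp\big(-\eta\sum_{k'<k}g^i_{k'}(\tau,a)\big)$ if $|\tau|<L$. On longer histories $\xi^i_k$ is uniform.
\STATE Reset the policy of the first episode of the epoch to the uniform policy.
\FOR{each of the $B$ episodes $t$ of the epoch}
\STATE Play $\pi^i_t$, observe the induced MDP, and set $\pi^i_{t+1}=\Stat(\xi^i_k,\bpi^{-i}_t)$.
\ENDFOR
\STATE For $|\tau|<L$, let $g^i_k(\tau,a)$ be the average of $w^i_t(\tau)Q^i_t(\tau,a)$ over the epoch.
\ENDFOR
\end{algorithmic}
\end{algorithm}

There are at most $(SA)^L$ histories of length less than $L$, and the uniform tail of a plan is handled by solving a linear system. Each episode therefore takes $(SA)^{L+O(1)}$ arithmetic operations.

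\begin{theorem}\label{thm:upper}
Let $m\ge2$, $\gamma\le1/m$ and $\eps\in(0,1)$. Suppose all agents run \cref{alg} with
\[
L=\Big\lceil\frac{\log(4/\eps)}{\log(1/\gamma)}\Big\rceil,\qquad
B=\Big\lceil\frac{128\sqrt{m\log A}}{\eps^2}\Big\rceil,\qquad
K\ge\frac{8(SA)^{2L}\log A}{\eps^2}.
\]
Then after $T=KB$ episodes, $\Reg^i_T\le\eps T$ for every $i$. The same bound holds when the benchmark is an arbitrary plan.
\end{theorem}

The range of discount factors in \cref{thm:upper} cannot be enlarged.

\begin{theorem}\label{thm:lower}
For every $m\ge2$, rational $\gamma\in(1/m,1)$ and $\delta>0$, there is $\eps>0$ such that $\delta$-Pure-Circuit has a polynomial-time Turing reduction to $\NoReg(m,\gamma,\eps)$. This remains true when the games have a constant number of actions, the benchmarks are deterministic stationary policies, and the output may consist of stationary correlated policies.
\end{theorem}

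\begin{corollary}[Sharp threshold]\label{cor}
Assume the PCP theorem for $\PPAD$ and that $\PPAD\not\subseteq\mathsf{FP}$. Let $m\ge2$ and let $\gamma\in(0,1)$ be rational. Then $\NoReg(m,\gamma,\eps)$ is solvable in polynomial time for every fixed $\eps>0$ if and only if $\gamma\le1/m$.
\end{corollary}

In particular, for $\gamma>1/m$ no polynomial-time learning algorithm guarantees regret $\mathrm{poly}(S,A)\,T^{1-c}$ with $c>0$, since simulating it for polynomially many episodes would solve $\NoReg$. As the benchmarks are deterministic, the same holds for the swap regret of \citet{erez}.

The proof of \cref{thm:upper} has two parts. \cref{sec:contraction} shows that the played policies have nearly the same value as the plans, and \cref{sec:plans} shows that the plans have low regret. Both are stated for a general discount factor $\gamma$ and will be applied to $\gamma'$. \cref{thm:lower} is proved in \cref{sec:lower}.

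\subsection{Stationary imitation is a contraction}\label{sec:contraction}

We start with the classical property of $\Stat$ \citep[see][]{puterman}. A proof is included in \cref{app:mdp}.

\begin{lemma}\label{lem:stat}
If $\bpi^{-i}$ is stationary and $\pi=\Stat(\xi^i,\bpi^{-i})$, then $q^{\pi\odot\bpi^{-i}}=q^{\xi^i\odot\bpi^{-i}}$.
\end{lemma}

Fix plans $\xi^1,\dots,\xi^m$ that always give each action probability at least some $\upsilon>0$, as the plans of \cref{alg} do. Within an epoch, the agents iterate the map
\[
\Phi(\bpi)\eqq\big(\Stat(\xi^i,\bpi^{-i})\big)_{i\in[m]}.
\]
The profiles with all probabilities at least $\upsilon$ form a compact convex set, which $\Phi$ maps to itself. All these profiles reach the same states, so $\Phi$ is continuous on this set. By Brouwer's theorem it has a fixed point $\bpi_\circ$. Let $q_\circ=q^{\bpi_\circ}$. By \cref{lem:stat},
\begin{equation}\label{eq:common}
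q^{\xi^i\odot\bpi_\circ^{-i}}=q_\circ\qquad\text{for every }i.
\end{equation}
This common occupancy measure gives a single potential for all players:
\[
\D_i(\pi^i)\eqq\sum_sq_\circ(s)\KL\big(\pi^i_\circ(\cdot\mid s)\,\|\,\pi^i(\cdot\mid s)\big),\qquad\D(\bpi)\eqq\sum_i\D_i(\pi^i).
\]

\begin{lemma}\label{lem:contraction}
Every stationary profile $\bpi$ with full support satisfies $\D(\Phi(\bpi))\le R_0\,\D(\bpi)$.
\end{lemma}
\begin{proof}
Fix $i$, and consider the record
\[
X=(N,s_0,\ba_0,\dots,s_{N-1},\ba_{N-1},s_N,a^i_N).
\]
It omits the opponents' actions at time $N$. Let $\mathbb P_\circ$ and $\mathbb P$ be its laws under $\xi^i\odot\bpi_\circ^{-i}$ and $\xi^i\odot\bpi^{-i}$. The two laws differ only in the kernels that generate the opponents' actions at times $h<N$. Since $\Pr[N>h]=\gamma^{h+1}$, the chain rule and \eqref{eq:common} give
\[
\KL(\mathbb P_\circ\|\mathbb P)
=\sum_{h\ge0}\gamma^{h+1}\E_{\xi^i\odot\bpi_\circ^{-i}}\sum_{j\ne i}\KL\big(\pi^j_\circ(\cdot\mid s_h)\,\|\,\pi^j(\cdot\mid s_h)\big)
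=\frac{\gamma}{1-\gamma}\sum_{j\ne i}\D_j(\pi^j).
\]
By data processing, this is at least the divergence between the two laws of $(s_N,a^i_N)$. Under $\mathbb P_\circ$, the state has law $q_\circ$ and the action has conditional law $\pi^i_\circ$. Under $\mathbb P$, the action has conditional law $\Stat(\xi^i,\bpi^{-i})$. Applying the chain rule again and dropping the divergence between the state marginals, we obtain
\[
\D_i\big(\Stat(\xi^i,\bpi^{-i})\big)\le\frac{\gamma}{1-\gamma}\sum_{j\ne i}\D_j(\pi^j).
\]
Summing over $i$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:tracking}
If $\gamma\le1/2$, then $|V^{i,\bpi}-V^{i,\xi^i\odot\bpi^{-i}}|\le2\sqrt{\D(\bpi)}$ for every stationary profile $\bpi$.
\end{lemma}
\begin{proof}
Consider the trajectory up to and including $\ba_N$. By the same chain rule, the divergence between its laws under $\bpi_\circ$ and $\bpi$ is $\D(\bpi)/(1-\gamma)\le2\D(\bpi)$. By \eqref{eq:common}, the divergence between its laws under $\xi^i\odot\bpi_\circ^{-i}$ and $\xi^i\odot\bpi^{-i}$ is no larger. Pinsker's inequality bounds the difference in value within each pair by $\sqrt{\D(\bpi)}$. Finally, $V^{i,\bpi_\circ}=V^{i,\xi^i\odot\bpi_\circ^{-i}}$ by \eqref{eq:common}.
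\end{proof}

\subsection{Bounding the regret of the plans}\label{sec:plans}

The weight of a history factors into a part that the agent observes and a part that does not change between episodes. The weighted regret problem of \citet{erez} therefore becomes an ordinary one. Let $k(t)$ be the epoch of episode $t$.

\begin{lemma}\label{lem:plans}
For every plan $\xi$ of player $i$,
\[
\sum_{t=1}^T\Big(V^{i,\xi^i_{k(t)}\odot\bpi_t^{-i}}-V^{i,\xi\odot\bpi_t^{-i}}\Big)\le B(SA)^L\sqrt{K\log A/2}+\gamma^LT.
\]
\end{lemma}
\begin{proof}
Making $\xi$ uniform from time $L$ onward changes each of its values by at most $\gamma^L$, so assume it has this form. Let $\xi[\tau]\in[0,1]$ be the product of the probabilities that $\xi$ gives to the actions along $\tau$. Telescope over the plans that follow $\xi$ for $h$ steps and $\xi^i_{k(t)}$ afterwards, for $h=0,\dots,L$. This shows that the $t$-th summand equals
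\[
\sum_{|\tau|<L}\gamma^{|\tau|}\,\xi[\tau]\,\big\langle w^i_t(\tau)Q^i_t(\tau,\cdot),\ \xi^i_{k(t)}(\cdot\mid\tau)-\xi(\cdot\mid\tau)\big\rangle.
\]
The sum over $t$ is thus
\[
B\sum_{|\tau|<L}\gamma^{|\tau|}\xi[\tau]\sum_{k=1}^K\big\langle g^i_k(\tau,\cdot),\ \xi^i_k(\cdot\mid\tau)-\xi(\cdot\mid\tau)\big\rangle.
\]
Each inner sum is the regret of exponential weights on losses in $[0,1]$, which is at most $\sqrt{K\log A/2}$ \citep[Theorem~2.2]{cbl}.
\end{proof}

\subsection[Proof of Theorem 1]{Proof of \cref{thm:upper}}

\begin{proof}
The geometric times for $\gamma$ and $\gamma'$ can be coupled so that they differ with probability $(\gamma-\gamma')/(1-\gamma')\le\eps/8$. Replacing $\gamma$ by $\gamma'$ therefore changes the regret by at most $\eps T/4$. We work with $\gamma'$ from now on. Since $\gamma\le1/m$,
\[
\frac{(m-1)\gamma'}{1-\gamma'}\le\Big(1-\frac\eps8\Big)\frac{(m-1)\gamma}{1-\gamma}\le1-\frac\eps8.
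\]
Each epoch starts from the uniform profile, whose potential is at most $m\log A$. By \cref{lem:contraction,lem:tracking}, the total difference over an epoch between the values of the played policies and of the plan is at most
\[
2\sqrt{m\log A}\sum_{n\ge0}(1-\eps/8)^{n/2}\le\frac{32\sqrt{m\log A}}{\eps}\le\frac{\eps B}{4}.
\]
Over all epochs this gives $\eps T/4$. By the choice of $K$ and $L$, each of the two terms in \cref{lem:plans} is at most $\eps T/4$. The four contributions sum to $\eps T$.
\end{proof}

Exact arithmetic is not needed. Rounding the probabilities of a profile with relative error $\iota\le1/2$ adds at most $2m\iota$ to $\D$. Rounding the plans in the same way adds at most $K\iota$ to each inner sum in \cref{lem:plans}. All action probabilities are at least $e^{-\eta K}/A$, so for fixed $\eps$ polynomially many bits suffice.

\section{Hardness above the threshold}\label{sec:lower}

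Fix $m$, $\gamma>1/m$ and $\delta$. In this section a \emph{constant} is a quantity that does not depend on the circuit or on any formula.

A \emph{finite-memory policy} of player $i$ keeps a memory $\mu\in\F_2^d$ and plays an action determined by $\mu$. After a transition from $s$ to $s'$ under the joint action $\ba$, it draws its next memory from a distribution that depends on $(\mu,s,\ba,s')$. Our first goal is hardness against such deviations.

\begin{theorem}\label{thm:memory}
There are constants $\eps_0>0$ and $d$ such that, from a Pure-Circuit instance, one can construct in polynomial time a game $\bar\G$ and finite-memory policies $\xi^1,\dots,\xi^m$ as follows. The game has discount factor $\gamma$ and a constant number of actions. It starts in a state where actions and memories have no effect on the losses, the next state, or the next memories. Every stationary correlated policy $\pi$ determines an assignment, computable in polynomial time. If this assignment does not solve $\delta$-Pure-Circuit, then the values in $\bar\G$ satisfy
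\[
\sum_{i=1}^m\big(\bar V^{i,\pi}-\bar V^{i,\xi^i\odot\pi^{-i}}\big)\ge\eps_0.
\]
\end{theorem}

We define the deviations in \cref{sec:relay}. In \cref{sec:enforce} we develop payments under which deviating is profitable unless $\pi$ behaves as the deviations do. \cref{sec:amplify,sec:implement} complete the proof of \cref{thm:memory}, and \cref{sec:hide} makes the deviations stationary.

\subsection{A branching relay}\label{sec:relay}

For a node $g$, let $\inp(g)$ be the list of inputs of the gate that outputs $g$. If there is no such gate, let $\inp(g)=(g)$. Two distinct nodes are adjacent if one is in the other's list, so every node has at most four neighbors.

Since $\gamma>1/m$, we can fix a rational $\iota\in(0,1/5]$ and an integer $n_0$ such that, with $\beta\eqq\gamma(1-4\iota)$,
\begin{equation}\label{eq:R}
R\eqq(m-1)\sum_{n=1}^{n_0}\beta^n>1.
\end{equation}
This is our only use of the assumption on $\gamma$. Let $P_0$ be the walk that moves to each neighbor with probability $\iota$ and otherwise stays in place. It is symmetric, so the uniform distribution is stationary. We write $\E_g$ for the average over nodes.

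\paragraph{Rules.}
A player's action will be a tuple of finitely many components. Each component comes with a \emph{rule}. This is a randomized function of the current node and of a window that holds the preceding nodes, up to a constant number, and the opponents' actions there. The deviation $\xi^i$ will follow all the rules of player $i$.

Given a stationary correlated policy $\pi$, the \emph{reference experiment} of player $i$ runs $P_0$ from a uniform node, while at each step the opponents draw their joint action from $\pi^{-i}_{s_h}$. Let $\tilde\pi^i_g$ be the law of the action that the rules of $i$ produce at time $N$, given $s_N=g$. The joint action at that time then has law
\[
\pi^{[i]}_g\eqq\tilde\pi^i_g\otimes\pi^{-i}_g.
\]

\begin{lemma}\label{lem:sampling}
Given $s_N=g$ in the reference experiment, a rule of player $i$ can do each of the following.
\begin{enumerate}
\item[(a)] Obtain $\Lambda\le n_0$ independent samples from $\pi^{-i}_g$, where $\Pr[\Lambda\ge n]=\beta^n$ for $n\le n_0$.
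\item[(b)] For a constant $n$ and nodes $g_1,\dots,g_n$ equal or adjacent to $g$, succeed with probability exactly $p_n\eqq(\gamma\iota)^{2n}$, and on success obtain independent samples from $\pi^{-i}_{g_1},\dots,\pi^{-i}_{g_n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry and stationarity, $s_N,s_{N-1},\dots,s_0$ is a $P_0$-walk from $g$ that continues at each step with probability $\gamma$. Given the nodes, the opponents' actions at different times are independent.

For (a), scan backward for at most $n_0$ steps. Accept a step if its node is $g$ and a coin of bias $\beta/(\gamma P_0(g\mid g))\le1$ comes up heads, and stop at the first step that is not accepted. For (b), check whether the backward walk continues $g_1,g,g_2,g,\dots,g_n,g$. This event has a known probability of at least $p_n$, which an independent coin reduces to exactly $p_n$.
\end{proof}

\paragraph{Core components and signals.}
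Player $1$ has a \emph{seed bit} $\sigma$. Every player $i$ has \emph{relay bits} $x^i_0,\dots,x^i_k$, where $k$ is fixed below. The value of node $g$ will be read from
\[
z_g\eqq\pi_g[x^2_k].
\]
Each player $i$ watches one bit $o^i$ of an opponent, at a list of nodes $\src^i(g)$. For player $1$ we set $o^1=x^2_k$ and $\src^1(g)=\inp(g)$. For $i\ge2$ we set $o^i=\sigma$ and $\src^i(g)=(g)$. The \emph{signal} $\zeta^i_g$ is the average of $\pi_{g'}[o^i]$ over $g'\in\src^i(g)$. It is the same under $\pi$ and $\pi^{[i]}$.

By \cref{lem:sampling}(b), applied to nodes drawn independently from $\src^i(g)$, player $i$ can obtain $n$ independent Bernoulli$(\zeta^i_g)$ bits with success probability exactly $p_n$. We call this \emph{sampling the signal $n$ times}.

\paragraph{Constants.}
Let $C_0=2m^2n_0^2$ and $\theta=(R-1)/(8RC_0)$. Choose $n_1$ so large that
\[
e^{-n_1\theta^2/32}\le\frac1{64R}\qquad\text{and}\qquad\bar w\eqq p_1p_{n_1}<4\theta.
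\]
Let $k$ be the least integer with $R^k\bar w\ge4\theta$. Then
\begin{equation}\label{eq:k}
4\theta\le R^k\bar w\le4R\theta.
\end{equation}
Set $t_g=3\theta/4$ if $g$ is the second output of a PURIFY gate, and $t_g=\theta/4$ otherwise. The \emph{test} of $g$ accepts $n_1$ bits if their mean exceeds $t_g$, except that the decision is reversed when $g$ is the output of a NOT gate. Let $F_g(\zeta)$ be its acceptance probability on independent Bernoulli$(\zeta)$ bits. Each $F_g$ is one of three fixed polynomials. Define
\[
w_g\eqq\bar w\,F_g(\zeta^1_g).
\]

\paragraph{Rules for the core components.}
\begin{itemize}
\item Player $1$ samples its signal $n_1$ times. It sets $\sigma=1$ exactly when the sampling succeeds and the test accepts. Thus $\tilde\pi^1_g[\sigma]=p_{n_1}F_g(\zeta^1_g)$.
\item Player $1$ sets $x^1_0$ to $\sigma$ times an independent Bernoulli$(p_1)$ bit. Thus $\tilde\pi^1_g[x^1_0]=w_g$.
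\item Player $i\ge2$ samples its signal once. It sets $x^i_0$ to the result, or to $0$ on failure. Thus $\tilde\pi^i_g[x^i_0]=p_1\zeta^i_g$.
\item For $j<k$, player $i$ sets $x^i_{j+1}=1$ exactly when some opponent's bit $x^{i'}_j$ equals $1$ in one of the samples of \cref{lem:sampling}(a).
\end{itemize}
The last rule multiplies small probabilities by about $R$. After $k$ levels, the rare outcome of the test appears at a rate of order $\theta$, which the next gate's test can detect.

\subsection{Enforcing the rules}\label{sec:enforce}

A \emph{protocol} is a list of components with rules that includes the core components. A \emph{payment scheme} for it consists of rational-valued functions $\psi^i_g(\ba)$ and $\chi^i(a^i)$. It defines a cost for each player and a total gain from deviating:
\[
\mathcal C^i(\pi)\eqq\E_g\Big[\pi_g[\psi^i_g]+\pi_g[\chi^i]\,\zeta^i_g\Big],\qquad
\Gamma(\pi)\eqq\sum_{i}\Big(\mathcal C^i(\pi)-\mathcal C^i(\pi^{[i]})\Big).
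\]
\cref{sec:implement} shows that a Markov game can implement any payment scheme.

Call a function $\cE(\pi)\ge0$ \emph{enforceable} if the following holds for every constant $\eta>0$. One can append components with rules to the protocol, and choose a payment scheme, so that
\[
\Gamma(\pi)\ge\cE(\pi)-\eta\qquad\text{for every stationary correlated policy }\pi.
\]
Here $\cE$ is evaluated on the marginal of $\pi$ on the old components. The construction must take polynomial time. Its numbers of actions, its window lengths, and the bit lengths of its numbers must be constant.

Old rules ignore new components. Two extensions can therefore be placed side by side and their payments added, in which case their gains add. It follows that sums and positive constant multiples of enforceable functions are enforceable. So is any nonnegative function bounded above by an enforceable one.

For quantities $X_g,Y_g$ that depend on $\pi$, write
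\[
X\preceq Y\quad\text{if}\quad\E_g(X_g-Y_g)_+\text{ is enforceable},
\]
and $X\simeq Y$ if $X\preceq Y\preceq X$. The relation $\preceq$ is transitive and is implied by a pointwise inequality. It is preserved by addition and by multiplication by nonnegative constants.

The next lemma says that a linear inequality obeyed by a player's rules can be imposed on the policy actually played.

\begin{lemma}[Audit]\label{lem:audit}
Let $i\ne i'$, and let $\phi_g(\ba)$ be functions of constant bit length that do not depend on $a^{i'}$. Put $X_g=\max_{\ba^{-i}}\E_{a^i\sim\tilde\pi^i_g}\phi_g(a^i,\ba^{-i})$. If $X\preceq0$, then $\pi_g[\phi_g]\preceq0$.
\end{lemma}
\begin{proof}
Let $|\phi_g|\le C$, fix $\eta>0$, and take $n\ge(2C/\eta)^2$. Give player $i'$ a new bit $b$, its bet. Its rule tries to obtain $n$ samples from $\pi^{-i'}_g$ by \cref{lem:sampling}(b). It sets $b=1$ exactly when this succeeds and the empirical mean $\hat\phi$ of $\phi_g$ is positive. Let $\psi^i_g=b\phi_g/p_n=-\psi^{i'}_g$, and let all other payments be zero.

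The two costs cancel under $\pi$, however the actions are correlated. Hence
\[
\Gamma(\pi)=\frac1{p_n}\E_g\Big[\pi^{[i']}_g[b\phi_g]-\pi^{[i]}_g[b\phi_g]\Big].
\]
Let $y=\pi_g[\phi_g]$. Under $\pi^{[i']}_g$ the bet is independent of the other players' actions. Therefore, with $\hat\phi$ the mean of $n$ independent samples,
\[
\frac1{p_n}\pi^{[i']}_g[b\phi_g]=y\Pr[\hat\phi>0]\ge y_+-\E|\hat\phi-y|\ge y_+-\frac\eta2.
\]
Conditioning on $\ba^{-i}$, which includes $b$, gives $\pi^{[i]}_g[b\phi_g]\le(X_g)_+$. Thus
\[
\Gamma(\pi)\ge\E_g(\pi_g[\phi_g])_+-\frac\eta2-\frac1{p_n}\E_g(X_g)_+.
\]
By assumption, $\E_g(X_g)_+/p_n$ is enforceable. Adding a scheme that enforces it with accuracy $\eta/2$ completes the proof.
\end{proof}

Audits give only linear constraints. To impose a nonlinear one, we make the player forecast its signal under the quadratic scoring rule. A deviator can make a good forecast only rarely. We therefore audit the frequency of forecasts, so that the played policy cannot profit by forecasting more often.

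\begin{lemma}[Forecast]\label{lem:forecast}
Let $x$ be a bit of player $i$. Suppose that $\tilde\pi^i_g[x]=G_g(\zeta^i_g)$ for all $\pi$, where the $G_g\colon[0,1]\to[0,1]$ belong to a fixed finite set of rational polynomials. Then $\pi_g[x]\simeq G_g(\zeta^i_g)$.
\end{lemma}
\begin{proof}
Let $n$ be a large perfect square and $t=n^{-1/2}$. Give player $i$ a new component $f\in\{0,1/n,\dots,1\}\cup\{\bot\}$. Its rule samples the signal $n$ times and outputs the empirical mean, or $\bot$ on failure.

By \cref{lem:unbiased} there are functions $\hat G_g$ such that $\hat G_g(f)$ has mean exactly $G_g(\zeta^i_g)$ on success, and $|\hat G_g(f)-G_g(f)|\le C/n$ for all $f\ne\bot$. Here $C$ is an integer independent of $n$, which we also take to be a Lipschitz constant of every $G_g$.

For $f\ne\bot$, let $\mu_g(f)$ be the probability of forecast $f$ under $\pi_g$, divided by $p_n$. Writing $\zeta=\zeta^i_g$, define
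\[
d_1=\Big|\sum_f\mu_g(f)-1\Big|,\qquad
d_2=\Big|\sum_f\mu_g(f)\hat G_g(f)-\pi_g[x]\Big|,\qquad
d_3=\sum_f\mu_g(f)(f-\zeta)^2.
\]
The expressions inside $d_1$ and $d_2$ are means under $\pi_g$ of functions of $a^i$ alone. These functions have mean exactly zero under $\tilde\pi^i_g$. Applying \cref{lem:audit} to them and to their negatives shows that $\E_g[d_1+d_2]$ is enforceable.

Now consider the scheme with $\psi^i_g=f^2/p_n$ and $\chi^i=-2f/p_n$ when $f\ne\bot$, and with no other payments. The cost of player $i$ at $g$ is $d_3-\zeta^2\sum_f\mu_g(f)$ under $\pi$, and at most $1/n-\zeta^2$ under $\pi^{[i]}$. The gain of this scheme is therefore at least $\E_g[d_3-d_1]-t^2$.

For every $f\neq\bot$ we have $|\hat G_g(f)-G_g(\zeta)|\le C/n+C|f-\zeta|\le2Ct+C(f-\zeta)^2/t$. Consequently,
\[
|\pi_g[x]-G_g(\zeta)|\le d_2+d_1+2Ct(1+d_1)+Cd_3/t.
\]
Multiply the last scheme by $C/t$, and add a scheme that enforces $(1+2Ct+C/t)\E_g[d_1+d_2]$ with accuracy $t$. The total gain is at least $\E_g|\pi_g[x]-G_g(\zeta^i_g)|-(3C+1)t$. The error tends to zero as $n$ grows.
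\end{proof}

\subsection{Amplifying the gates}\label{sec:amplify}

\begin{lemma}\label{lem:amplify}
$2\theta F_g(\zeta^1_g)\preceq z_g\preceq4R\theta F_g(\zeta^1_g)$.
\end{lemma}
\begin{proof}
We omit the index $g$. Write $r^i_j=\pi[x^i_j]$ and $\tilde r^i_j=\tilde\pi^i[x^i_j]$, and let
\[
\bar w_j=R^j\bar w,\qquad\lambda_j=1-C_0\sum_{j'<j}\bar w_{j'}.
\]
Note that $R^jw\le\bar w_j$. By \eqref{eq:k} and the choice of $\theta$, we have $\lambda_j\ge1-4R\theta C_0/(R-1)=1/2$ for $j\le k$.

\cref{lem:forecast}, applied to the seed, gives $\zeta^i=\pi[\sigma]\simeq p_{n_1}F(\zeta^1)$ for $i\ge2$. Hence $\tilde r^i_0\simeq w$ for every $i$. Applying \cref{lem:forecast} to $x^i_0$ then gives
\begin{equation}\label{eq:level0}
r^i_0\simeq\tilde r^i_0\simeq w\qquad\text{for every }i.
\end{equation}
We prove by induction on $j\le k$ that
\begin{equation}\label{eq:ind}
\lambda_jR^jw\preceq\tilde r^i_j\preceq R^jw\qquad\text{for every }i.
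\end{equation}
The case $j=0$ is \eqref{eq:level0}. Assume \eqref{eq:ind} at level $j$.

\emph{The played policy obeys the same bounds.}
Apply \cref{lem:audit} to $x^i_j-R^jx^i_0$ and to $\lambda_jR^jx^i_0-x^i_j$, with any other player as auditor. The hypothesis holds by \eqref{eq:level0} and \eqref{eq:ind}. Using \eqref{eq:level0} once more, we get
\begin{equation}\label{eq:played}
\lambda_jR^jw\preceq r^i_j\preceq R^jw\qquad\text{for every }i.
\end{equation}

\emph{Correlation cannot stop the branching.}
Suppose $m\ge3$ and $i\ne i'$. Apply \cref{lem:audit} to player $i$ and $\phi=x^{i'}_j(x^i_j-\bar w_j)$, with a third player as auditor. Here $X=(\tilde r^i_j-\bar w_j)_+\preceq0$, so
\begin{equation}\label{eq:collision}
\pi[x^i_jx^{i'}_j]\preceq\bar w_jr^{i'}_j\preceq\bar w_jR^jw.
\end{equation}

\emph{The next level.}
Let $j<k$, fix $i$, and let $\omega$ be the probability under $\pi$ that some opponent of $i$ has a $1$ at level $j$. The union bound and the second Bonferroni inequality, together with \eqref{eq:played} and \eqref{eq:collision}, give
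\[
(m-1)\lambda_jR^jw-m^2\bar w_jR^jw\preceq\omega\preceq(m-1)R^jw.
\]
For $m=2$ there are no pairs of opponents, so \eqref{eq:collision} is not needed. Since $\omega^2\le Y^2+2(\omega-Y)_+$ for all $Y\ge0$, we also have $\omega^2\preceq m^2\bar w_jR^jw$. The relay rule gives $\tilde r^i_{j+1}=\E[1-(1-\omega)^\Lambda]$, and therefore
\[
\omega\E\Lambda-n_0^2\omega^2\le\tilde r^i_{j+1}\le\omega\E\Lambda.
\]
By \eqref{eq:R}, $\E\Lambda=R/(m-1)$, and $\E\Lambda\le n_0$. Combining these bounds yields
\[
\lambda_jR^{j+1}w-C_0\bar w_jR^jw\preceq\tilde r^i_{j+1}\preceq R^{j+1}w.
\]
As $R>1$, this implies \eqref{eq:ind} at level $j+1$.

Finally, $z=r^2_k$, so \eqref{eq:played} at level $k$ gives $R^kw/2\preceq z\preceq R^kw$. The lemma follows from \eqref{eq:k}.
\end{proof}

The \emph{assignment of $\pi$} gives node $g$ the value $0$ if $z_g\le\theta/8$, the value $1$ if $z_g\ge\theta$, and $\bot$ otherwise.

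\begin{lemma}\label{lem:decode}
There are a protocol and a payment scheme, of constant size in the above sense, such that $\Gamma(\pi)\ge\delta\theta/64$ whenever the assignment of $\pi$ does not solve $\delta$-Pure-Circuit.
\end{lemma}
\begin{proof}
Let $\cE_g=(2\theta F_g(\zeta^1_g)-z_g)_++(z_g-4R\theta F_g(\zeta^1_g))_+$, and call $g$ \emph{good} if $\cE_g\le\theta/16$.

Suppose $g$ is good and $|\zeta^1_g-t_g|\ge\theta/8$. By Hoeffding's inequality, $F_g(\zeta^1_g)$ is within $1/(64R)$ of the bit that the test would return on the exact mean $\zeta^1_g$. If that bit is $0$, then $z_g\le\theta/16+\theta/16$. If it is $1$, then $z_g\ge63\theta/32-\theta/16\ge\theta$. In both cases $g$ is assigned that bit.

Now consider a gate whose outputs are good, and let $\zeta$ be the average of $z$ over its inputs. If all inputs are $0$, then $\zeta\le\theta/8$. If the only input is $1$, then $\zeta\ge\theta$. If one of the two inputs of an OR gate is $1$, then $\zeta\ge\theta/2$. Moreover, every $\zeta$ is at distance at least $\theta/4$ from one of the two thresholds of a PURIFY gate. By the previous paragraph, the gate is satisfied.

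There are at most twice as many nodes as gates, and distinct gates have distinct outputs. If more than a $\delta$ fraction of the gates fail, then more than a $\delta/2$ fraction of the nodes are not good, so $\E_g\cE_g\ge\delta\theta/32$. By \cref{lem:amplify}, we can enforce $\E_g\cE_g$ with accuracy $\delta\theta/64$.
\end{proof}

\subsection[Proof of Theorem 3]{Proof of \cref{thm:memory}}\label{sec:implement}

\begin{proof}
Take the protocol and scheme of \cref{lem:decode}. Adding constants to $\psi^i$ and $\chi^i$ does not change $\Gamma$. After shifting and scaling, we may thus assume that all payments lie in $[0,1]$, and that $\Gamma(\pi)\ge\eps_1$ whenever the assignment of $\pi$ is not a solution, for a constant $\eps_1>0$.

\emph{The game.}
Let $\kappa>0$ be a small rational constant. The states are the nodes and an absorbing sink with zero losses. For now, the initial state is a uniform node. At node $g$, player $i$ has loss
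\[
\ell^i(g,\ba)=\tfrac12\big(o^i(\ba)+\kappa\gamma\,\psi^i_g(\ba)\big).
\]
With probability $1-m\kappa$ the next state is drawn from $P_0(\cdot\mid g)$. For each player $j$, with probability $\kappa$ the following \emph{detour} occurs. Draw $g'$ uniformly from $\src^j(g)$, and move to $g'$ with probability $\chi^j(a^j)$. Otherwise, move to a node drawn from $P_0(\cdot\mid g')$ with probability $\gamma$, and to the sink with probability $1-\gamma$.

The policy $\xi^i$ follows the rules of player $i$, and acts arbitrarily at the sink. Consecutive nodes are at distance at most two in a graph of degree at most four. The window can therefore be stored, relative to the current node, in a constant number of bits. Storing the window together with the next action, which is drawn during the memory update, makes $\xi^i$ a finite-memory policy.

\emph{The gain.}
Fix $\pi$ and $i$. Let $J(s)\in[0,1/(1-\gamma)]$ be the unnormalized discounted loss of player $i$ under $\pi$ from state $s$, and let $Q(s,\ba)=\ell^i(s,\ba)+\gamma\E[J(s')\mid s,\ba]$. Below, $O(\cdot)$ hides factors that depend only on $m$ and $\gamma$. The Bellman equation gives
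\[
J(g')-\gamma(P_0J)(g')=\tfrac12\pi_{g'}[o^i]+O(\kappa).
\]
The expected value of $J$ after a detour of player $j$ through $g'$ is
\[
\gamma(P_0J)(g')+\chi^j(a^j)\big(J(g')-\gamma(P_0J)(g')\big).
\]
Neither $o^i$ nor the detours of the players $j\ne i$ depend on $a^i$. Hence, for some functions $f_g$,
\[
Q(g,\ba)=\frac{\kappa\gamma}2c_g(\ba)+f_g(\ba^{-i})+O(\kappa^2),\qquad\text{where }c_g(\ba)=\psi^i_g(\ba)+\chi^i(a^i)\zeta^i_g.
\]
By \cref{lem:valdiff}, the gain of player $i$ from deviating is $\E[J(s_N)-Q(s_N,\ba_N)]$ under $\xi^i\odot\pi^{-i}$. The sink contributes zero. At a node we have $J(g)=\pi_g[Q(g,\cdot)]$, and the opponents' action has law $\pi^{-i}_g$, so the terms $f_g$ cancel exactly. Up to $O(\kappa^2)$, what remains is $\kappa\gamma/2$ times the expectation of the bounded quantity $\pi_{s_N}[c_{s_N}]-c_{s_N}(\ba_N)$.

The play can be coupled with the reference experiment until the first detour, which occurs before time $N$ with probability $O(\kappa)$. Therefore
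\[
\bar V^{i,\pi}-\bar V^{i,\xi^i\odot\pi^{-i}}=\frac{\kappa\gamma}2\big(\mathcal C^i(\pi)-\mathcal C^i(\pi^{[i]})\big)+O(\kappa^2).
\]
For small enough $\kappa$, the sum over $i$ is at least $\kappa\gamma\eps_1/4$ whenever $\Gamma(\pi)\ge\eps_1$.

Finally, add a start state with zero losses that moves to a uniform node, and initialize the memories on this transition. This multiplies all values by $\gamma$, so we may take $\eps_0=\kappa\gamma^2\eps_1/4$.
\end{proof}

\subsection{Hiding the memory in the state}\label{sec:hide}

Writing the memories into the state would make the deviations stationary. However, the played policies could then use the memories too, and \cref{thm:memory} would no longer apply. We prevent this with one-time pads derived from labels of a Label Cover instance. The construction adds no steps, so it preserves the discount factor.

\paragraph{The game $\G_\varphi$.}
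Let $\bar\G$ and $\xi^1,\dots,\xi^m$ be as in \cref{thm:memory}. Let $\varphi$ be a 3CNF formula, take its Label Cover instance with soundness $\varsigma$, and let $D$ be a constant. A \emph{ciphertext} is a tuple
\[
\bc=\big(v,(M_i,c_i)_{i\in[m]}\big),\qquad v\in\mathcal V,\quad M_i\in\F_2^{d\times l},\quad c_i\in\F_2^d.
\]
Let $\nu$ be the law under which $v$ is the right endpoint of a uniform edge and all other entries are uniform and independent. A \emph{fresh question} $\bu\in\mathcal U^D$ consists of the left endpoints of $D$ independent uniform edges. Only one of its coordinates will be used; the others are decoys, as in \citet{fk}.

A state of $\G_\varphi$ is a triple $(s,\bc,\bu)$, where $s$ is a state of $\bar\G$. Initially $s$ is the start state, $\bc\sim\nu$, and $\bu$ is fresh. Player $i$ chooses a base action $a^i\in\A_i$, an announced memory $\mu^i\in\F_2^d$, and labels $\alpha^i\in\Sigma^D$. The losses are $\ell^i(s,\ba)$, and the next state is generated as follows.
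\begin{enumerate}
\item Draw $s'$ as in $\bar\G$. For each $i$, draw a new memory $\mu^i_+$ by applying the update of $\xi^i$ to $(\mu^i,s,\ba,s')$. On invalid memories the update is arbitrary.
\item Draw a uniform index $I\in[D]$, a uniform edge $e=(u_I,v')$ at $u_I$, and independent uniform matrices $M'_i$. The \emph{pad} of player $i$ is $y_i=M'_i\pr_e(\alpha^i_I)$.
\item Move to $(s',\bc',\bu')$, where $\bc'=\big(v',(M'_i,\mu^i_++y_i)_i\big)$ and $\bu'$ is fresh.
\end{enumerate}
The game has a constant number of actions and can be written down in polynomial time.

\paragraph{Blind policies.}
Let $\pi$ be a stationary correlated policy of $\G_\varphi$. Let $\pi(\ba\mid s,\bc)$ be the law of the joint base action, averaged over a fresh question. Then
\[
\bar\pi_s(\ba)\eqq\E_{\bc\sim\nu}\,\pi(\ba\mid s,\bc)
\]
is a stationary correlated policy of $\bar\G$. For a player $i$, a memory $\mu$ and a labeling $\mathsf L\colon\mathcal U\to\Sigma$, define a law $\nu_{i,\mu,\mathsf L}$ on ciphertexts as follows. Draw a uniform edge $e=(u,v)$, draw all the matrices and all $c_j$ with $j\ne i$ uniformly, and set $c_i=\mu+M_i\pr_e(\mathsf L(u))$.

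Write $Z=(a^i,\mu^i)_{i\in[m]}$ and $\mathbf y=(v',(M'_i,y_i)_i)$. We call $\pi$ \emph{$\eta$-blind} if the following two conditions hold.
\begin{itemize}
\item[(B1)] For every $(s,\bc)$, with a fresh question, the law of $(Z,\mathbf y)$ is within $\eta$ of $\mathrm{law}(Z)\otimes\nu$.
\item[(B2)] For all $s,\ba,i,\mu,\mathsf L$, we have $\big|\E_{\bc\sim\nu_{i,\mu,\mathsf L}}\pi(\ba\mid s,\bc)-\bar\pi_s(\ba)\big|\le\eta/|\A|$, where $\A$ is the joint action space of $\bar\G$.
\end{itemize}
The first says that $\pi$ does not write into the ciphertext, and the second that it does not read from it.

\begin{lemma}\label{lem:hide}
For every rational constant $\eta>0$ there are constants $D$ and $\varsigma$ such that the following hold.
\begin{enumerate}
\item[(a)] Whether $\pi$ is $\eta$-blind can be decided in polynomial time.
\item[(b)] If $\varphi$ is unsatisfiable, every $\pi$ is $\eta$-blind.
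\item[(c)] If $\varphi$ is satisfiable, there are deterministic stationary policies $\pi^1_\star,\dots,\pi^m_\star$ such that, for every $\eta$-blind $\pi$ and every $i$,
\[
\big|V^{i,\pi}-\bar V^{i,\bar\pi}\big|\le\frac{\eta}{1-\gamma},\qquad
\big|V^{i,\pi^i_\star\odot\pi^{-i}}-\bar V^{i,\xi^i\odot\bar\pi^{-i}}\big|\le\frac{2\eta}{1-\gamma}.
\]
\end{enumerate}
\end{lemma}

The proof is in \cref{app:hide}. The policies $\pi^i_\star$ use a labeling that satisfies every edge. They are needed only in the analysis, and the reduction never computes them.

\subsection[Proof of Theorem 2]{Proof of \cref{thm:lower}}

\begin{proof}
Fix positive rationals $\eta\le(1-\gamma)\eps_0/(6m)$ and $\eps\le\eps_0/(4m)$. Given a Pure-Circuit instance and a formula $\varphi$, we show that one call to $\NoReg(m,\gamma,\eps)$ either solves the instance or decides whether $\varphi$ is satisfiable. Let $\pi_1,\dots,\pi_T$ be the answer on $\G_\varphi$.

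If the assignment of some $\bar\pi_t$ solves $\delta$-Pure-Circuit, we are done. Otherwise, we test every $\pi_t$ for blindness. If some $\pi_t$ is not $\eta$-blind, then $\varphi$ is satisfiable by \cref{lem:hide}(b).

In the remaining case $\varphi$ is unsatisfiable. If it were satisfiable, \cref{thm:memory} and \cref{lem:hide}(c) would give, for every $t$,
\[
\sum_i\big(V^{i,\pi_t}-V^{i,\pi^i_\star\odot\pi^{-i}_t}\big)\ge\eps_0-\frac{3m\eta}{1-\gamma}\ge\frac{\eps_0}2.
\]
The policies $\pi^i_\star$ do not depend on $t$. Some player would thus have regret at least $\eps_0T/(2m)>\eps T$ against a deterministic stationary policy, a contradiction.

Solutions of the $\delta$-Pure-Circuit instance exist, have polynomial length, and can be verified in polynomial time. By the Cook--Levin theorem, for any bit string we can write a formula that is satisfiable exactly when some solution begins with that string. Applying the procedure above to these formulas, we either obtain a solution directly or determine one bit by bit. This takes polynomially many calls.
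\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Abbasi-Yadkori et~al.(2013)]{abbasi} Y.~Abbasi-Yadkori, P.~Bartlett, V.~Kanade, Y.~Seldin, and C.~Szepesv\'ari. Online learning in Markov decision processes with adversarially chosen transition probability distributions. \emph{NeurIPS}, 2013.
\bibitem[Arora et~al.(1998)]{almss} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 1998.
\bibitem[Babichenko et~al.(2016)]{bpr} Y.~Babichenko, C.~Papadimitriou, and A.~Rubinstein. Can almost everybody be almost happy? \emph{ITCS}, 2016.
\bibitem[Bai et~al.(2020)]{bjy} Y.~Bai, C.~Jin, and T.~Yu. Near-optimal reinforcement learning with self-play. \emph{NeurIPS}, 2020.
\bibitem[Borgs et~al.(2008)]{borgs} C.~Borgs, J.~Chayes, N.~Immorlica, A.~Kalai, V.~Mirrokni, and C.~Papadimitriou. The myth of the folk theorem. \emph{STOC}, 2008.
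\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Daskalakis et~al.(2021)]{dfg} C.~Daskalakis, M.~Fishelson, and N.~Golowich. Near-optimal no-regret learning in general games. \emph{NeurIPS}, 2021.
\bibitem[Daskalakis et~al.(2023)]{dgz} C.~Daskalakis, N.~Golowich, and K.~Zhang. The complexity of Markov equilibrium in stochastic games. \emph{COLT}, 2023.
\bibitem[Deligkas et~al.(2024)]{purecircuit} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. \emph{J. ACM}, 2024.
\bibitem[Deligkas et~al.(2026)]{dfhm26} A.~Deligkas, J.~Fearnley, A.~Hollender, and T.~Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.
\bibitem[Dodis et~al.(2008)]{dors} Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. \emph{SIAM J. Comput.}, 2008.
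\bibitem[Erez et~al.(2023)]{erez} L.~Erez, T.~Lancewicki, U.~Sherman, T.~Koren, and Y.~Mansour. Regret minimization and convergence to equilibria in general-sum Markov games. \emph{ICML}, 2023. Corrected version: arXiv:2207.14211.
\bibitem[Evans and Schulman(1999)]{es} W.~Evans and L.~Schulman. Signal propagation and noisy circuits. \emph{IEEE Trans. Inf. Theory}, 1999.
\bibitem[Farina et~al.(2026)]{fkpp} G.~Farina, A.~Kontogiannis, I.~Panageas, and V.~Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.
\bibitem[Feige and Kilian(2000)]{fk} U.~Feige and J.~Kilian. Two-prover protocols---low error at affordable rates. \emph{SIAM J. Comput.}, 2000.
\bibitem[Foster et~al.(2023)]{fgk} D.~Foster, N.~Golowich, and S.~Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. \emph{ICML}, 2023.
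\bibitem[Jin et~al.(2021)]{vlearning} C.~Jin, Q.~Liu, Y.~Wang, and T.~Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555, 2021.
\bibitem[Jin et~al.(2023)]{jms} Y.~Jin, V.~Muthukumar, and A.~Sidford. The complexity of infinite-horizon general-sum stochastic games. \emph{ITCS}, 2023.
\bibitem[Liu et~al.(2026)]{lfo} M.~Liu, G.~Farina, and A.~Ozdaglar. Constant individual regret in general games. arXiv:2608.31166, 2026.
\bibitem[OpenAI(2026)]{openai} OpenAI. The PCP-for-PPAD conjecture: A quasilinear reduction. Preprint, \texttt{github.com/openai/math}, September 2026.
\bibitem[Piliouras et~al.(2022)]{pss} G.~Piliouras, R.~Sim, and S.~Skoulakis. Beyond time-average convergence: Near-optimal uncoupled online learning via clairvoyant multiplicative weights update. \emph{NeurIPS}, 2022.
\bibitem[Puterman(1994)]{puterman} M.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
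\bibitem[Raz(1998)]{raz} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem[Shapley(1953)]{shapley} L.~Shapley. Stochastic games. \emph{PNAS}, 1953.
\bibitem[Sly(2010)]{sly} A.~Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.
\bibitem[Weitz(2006)]{weitz} D.~Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.
\bibitem[Yorulmaz et~al.(2026)]{yab} A.~E. Yorulmaz, U.~Ayd{\i}n, and T.~Ba\c{s}ar. Independent reinforcement learning in discounted Markov games. arXiv:2609.00504, 2026.
\bibitem[Zinkevich et~al.(2007)]{cfr} M.~Zinkevich, M.~Johanson, M.~Bowling, and C.~Piccione. Regret minimization in games with incomplete information. \emph{NeurIPS}, 2007.
\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{app:hide}

\begin{proof}[Proof of \cref{lem:hide}]
\emph{Part (a).}
The laws in (B1) have polynomial support and can be computed exactly. The expectation in (B2) is a sum over $u\in\mathcal U$ of terms that depend on $\mathsf L$ only through $\mathsf L(u)$. Its maximum and minimum over $\mathsf L$ are found by optimizing each label separately.

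\medskip\noindent\emph{Part (b).}
Let $n_Z=|\A|2^{dm}$ be the number of values of $Z$. It does not depend on $D$ or $\varsigma$.

Consider (B2). By soundness, no function of $v$ equals $\pr_e(\mathsf L(u))$ with probability above $\varsigma$. By \cref{lem:lhl}, $\nu_{i,\mu,\mathsf L}$ is within $\sqrt{2^d\varsigma}$ of $\nu$. This gives (B2) for small $\varsigma$.

For (B1), fix $(s,\bc)$ and put $X_i=\pr_e(\alpha^i_I)$. The edge $e$ is uniform, and given $u_I$ it is independent of $\alpha^i_I$. So $\alpha^i_I$ acts as a randomized left labeling, and no function of $v'$ equals $X_i$ with probability above $\varsigma$.

Replace the pads $y_m,\dots,y_1$, in this order, by independent uniform strings. When replacing $y_i$, condition on the matrices $M'_j$ with $j<i$, which are independent of $(v',X_i)$. The side information $(Z,(y_j)_{j<i})$ takes at most $n_Z2^{d(m-1)}$ values, and $M'_i$ is independent of it and of $(v',X_i)$. By \cref{lem:lhl}, each replacement changes the law by at most $\sqrt{2^{dm}n_Z\varsigma}$.

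It remains to decouple $Z$ from $v'$. The coordinates of $\bu$ are independent, the index $I$ is independent of $(Z,\bu)$, and $v'$ is generated from $u_I$ alone. Writing $\mathcal I$ for mutual information, we get
\[
\mathcal I(Z;v')\le\mathcal I(Z;u_I\mid I)=\frac1D\sum_{j=1}^D\mathcal I(Z;u_j)\le\frac{\mathcal I(Z;\bu)}D\le\frac{\log n_Z}{D}.
\]
By Pinsker's inequality, the distance in (B1) is at most $m\sqrt{2^{dm}n_Z\varsigma}+\sqrt{(\log n_Z)/(2D)}$. This is at most $\eta$ for large $D$ and small $\varsigma$.

\medskip\noindent\emph{Part (c).}
Let $\pi$ be $\eta$-blind, and first consider play under $\pi$. The base actions at time $0$ have no effect. For $h\ge1$, let $\mathcal H_h=(s_1,\ba_1,\dots,s_h)$ be the base history.

Condition on the play up to $(s_{h-1},\bc_{h-1})$, excluding the question $\bu_{h-1}$, which is fresh. By (B1), at a cost of $\eta$ in total variation, we may replace $\mathbf y$ by a sample from $\nu$ that is independent of $Z$. The state $s_h$ and the new memories are generated from $Z$ with independent randomness, and $\nu$ is invariant under shifts of the entries $c_i$. Hence the law of $(\mathcal H_h,\bc_h)$ is within $\eta$ of $\mathrm{law}(\mathcal H_h)\otimes\nu$.

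It follows that the law of $(\mathcal H_h,\ba_h)$ is within $\eta$ of the law obtained by drawing $\mathcal H_h$ and then $\ba_h\sim\bar\pi_{s_h}$. By induction on $h$, it is within $h\eta$ of the corresponding law in $\bar\G$ under $\bar\pi$. Since $\E N\le1/(1-\gamma)$, the first bound follows.

For the second bound, let $\mathsf L,\mathsf R$ satisfy every edge. At the state $(s,\bc,\bu)$, the policy $\pi^i_\star$ computes
\[
\mu=c_i+M_i\mathsf R(v).
\]
It announces $\mu$, plays the action that $\xi^i$ prescribes for $\mu$, and submits the labels $\mathsf L(u_1),\dots,\mathsf L(u_D)$. This policy is deterministic and stationary. Its pad is always $M'_i\mathsf R(v')$. At every time $h\ge1$ it therefore recovers exactly the memory $\mu_h$ drawn for it on the previous transition, and so it executes $\xi^i$.

Consider play under $\pi^i_\star\odot\pi^{-i}$, and add $\mu_1,\dots,\mu_h$ to $\mathcal H_h$. Condition as before. The base action and the announcement of player $i$ are then fixed. The tuple $\big((a^j,\mu^j)_{j\ne i},\,v',\,(M'_j,y_j)_{j\ne i}\big)$ has the same law as under $\pi$, and $M'_i$ is independent of it. By (B1), the law of $(\mathcal H_h,\bc_h)$ is within $\eta$ of the law obtained by drawing $\mathcal H_h$ and then $\bc_h\sim\nu_{i,\mu_h,\mathsf L}$.

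Under the latter law, (B2) shows that the opponents' base action, given $\mathcal H_h$, is within $\eta$ of $\bar\pi^{-i}_{s_h}$. The action of player $i$ is determined by $\mu_h$. By induction, the law of $(\mathcal H_h,\ba_h)$ is within $2h\eta$ of the corresponding law in $\bar\G$ under $\xi^i\odot\bar\pi^{-i}$. This gives the second bound.
\end{proof}

\section{Elementary MDP Lemmas}\label{app:mdp}

\begin{proof}[Proof of \cref{lem:stat}]
Let $q=q^{\xi^i\odot\bpi^{-i}}$. Given $s_N$, the opponents' actions at time $N$ are independent of $a^i_N$. Thus $q(s,\ba)=q(s)\,\pi(a^i\mid s)\,\bpi^{-i}(\ba^{-i}\mid s)$. Every occupancy measure satisfies
\[
q(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,\ba}q(s,\ba)P(s'\mid s,\ba).
\]
The state marginal of $q$ therefore solves the same linear system as that of $q^{\pi\odot\bpi^{-i}}$. Since $\gamma<1$, the system has a unique solution.
\end{proof}

\begin{lemma}[Value difference]\label{lem:valdiff}
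Let $J$ and $Q$ be the unnormalized value and joint-action value functions of player $i$ under a stationary correlated policy $\pi$. For any other joint policy $\pi'$, possibly with memory,
\[
V^{i,\pi}-V^{i,\pi'}=\E_{\pi'}\big[J(s_N)-Q(s_N,\ba_N)\big].
\]
\end{lemma}
\begin{proof}
The right-hand side equals $(1-\gamma)\sum_{h\ge0}\gamma^h\E_{\pi'}\big[J(s_h)-\gamma J(s_{h+1})-\ell^i(s_h,\ba_h)\big]$. The terms in $J$ telescope to $(1-\gamma)\E J(s_0)=V^{i,\pi}$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:unbiased}
For every rational polynomial $G$ there is a constant $C$ such that the following holds for all large $n$. There is a function $\hat G\colon\{0,1/n,\dots,1\}\to\mathbb Q$ with $|\hat G-G|\le C/n$ on its domain, and with $\E\hat G(X/n)=G(\zeta)$ whenever $X\sim\mathrm{Binomial}(n,\zeta)$.
\end{lemma}
\begin{proof}
By linearity, assume $G(\zeta)=\zeta^r$, and let $n\ge2r$. Set $\hat G(X/n)=\prod_{j=0}^{r-1}\frac{X-j}{n-j}$. The factorial moments of the binomial distribution give $\E\hat G(X/n)=\zeta^r$. Each factor has absolute value at most $1$ and differs from $X/n$ by at most $2r/n$. Hence $|\hat G-G|\le2r^2/n$.
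\end{proof}

The last lemma is a form of the leftover hash lemma with side information \citep[see][]{dors}.

\begin{lemma}\label{lem:lhl}
Let $(X,Y,Y')$ be finitely supported random variables, where $X\in\F_2^l$ and $Y'$ takes at most $n$ values. Suppose that no function of $Y$ equals $X$ with probability above $\varsigma$. Let $M\in\F_2^{d\times l}$ and $U\in\F_2^d$ be uniform and independent of everything else. Then $(Y,Y',M,MX)$ is within $\sqrt{2^dn\varsigma}$ of $(Y,Y',M,U)$.
\end{lemma}
\begin{proof}
Let $p=\max_x\Pr[X=x\mid Y,Y']$. A guess of $X$ from $(Y,Y')$ is correct only if one of $n$ fixed functions of $Y$ is correct, so $\E p\le n\varsigma$.

Condition on $(Y,Y')$, and let $X'$ be an independent copy of $X$. Distinct vectors have the same image under $M$ with probability $2^{-d}$, so $\Pr[MX=MX']\le2^{-d}+p$. The $\chi^2$-divergence of the law of $MX$ given $M$ from the uniform law, averaged over $M$, is therefore at most $2^dp$. By the Cauchy--Schwarz inequality, the conditional total variation distance is at most $\sqrt{2^dp}$. Averaging over $(Y,Y')$ with Jensen's inequality completes the proof.
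\end{proof}

\end{document}
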